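# A Short Proof for Binary Log-Linear Learning with Stochastic Communication Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Muralidharan, Yan and Mostofi on binary log-linear learning over unreliable links. The setting is a finite potential game with reachable and reversible constrained action sets, in which links fail independently at rates that satisfy their condition. The theorem says that the stationary probability of the potential maximizers reaches any target below one at all sufficiently low temperatures. Our proof uses one estimate on the transition probabilities and the conservation of probability across one cut. It needs no spanning trees and no limits, and it gives an explicit temperature threshold. An example shows that the dependence of this threshold on the number of action profiles cannot be improved in general, up to a constant factor.

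## I. Introduction

Potential games [1] allow a team of agents to pursue a global objective through local decisions. Log-linear learning [2] is a standard rule for such games because, at low temperature, it selects the maximizers of the potential. Binary log-linear learning (BLLL) retains this property when the current action of an agent restricts its next one, provided that the restrictions are reachable and reversible [3].

Muralidharan, Yan and Mostofi [4] showed that the property also survives independent link failures, if these are rare enough relative to the temperature. Their proof first identifies the dynamics as a regular perturbed Markov process and computes its resistances. It then invokes the path reversal argument of Marden and Shamma [3] for minimum resistance trees. Finally, it applies Young's theorem [5], which rests on the spanning tree formula for the stationary distribution. Later work treats finite-time guarantees under small perturbations of the learning rule [6] and coordination games over noisy channels [7].

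The goal of this paper is to prove Theorems 3 and 4 of [4] directly, under their hypotheses. With perfect links, one can compare the stationary probabilities of two profiles by multiplying the detailed balance equations along any path between them. Link failures can destroy these equations. However, there is always *some* path along which each of them holds as an inequality in the direction we need (Lemma 2). Multiplying these inequalities proves the result, with explicit thresholds on the temperature and the connectivity (Theorems 1 and 2). Section III-B examines the size of the temperature threshold.

The ingredients have precedents. Connors and Kumar [8] used balance across cuts to analyze simulated annealing. The closest argument we know is that of Joshi [9, Thm. 3.6], who used it to find the orders of magnitude of stationary probabilities. His argument is asymptotic, is stated for integer exponents, and starts from the premise that each stationary probability has such an exponent. Working at a fixed temperature lets us dispense with these exponents and with the need to show that they exist. Bounds on stationary ratios by products along paths appear in Maes and Netočný [10], where they come from the tree formula. A bound like ours could also be obtained by comparison with the perfect-link chain, using O'Cinneide's perturbation theorem [11] for the main step. The telescoping of resistances along a path comes from [3], and Lemma 2 is a form of the familiar fact that a circulation decomposes into cycles. Our contribution is to reduce the theorem of [4] to this fact, which we prove in a few lines. None of the cited results is used in the proofs.

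## II. Problem Setup

In this section, we fix the notation and state the model and hypotheses of [4].

### A. Potential Game

Let $\mathcal I=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a finite action set $\mathcal A_i$ and a utility $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_n$. We write $N=|\mathcal A|$.

**Definition 1 (Potential Game [1]).** A function $\phi:\mathcal A\to\mathbb R$ is a *potential* for the game if $U_i(b)-U_i(a)=\phi(b)-\phi(a)$ whenever the profiles $a$ and $b$ differ only in the action of agent $i$.

We fix a potential $\phi$ and denote its set of maximizers by $\mathcal A^*$. If $\phi$ is constant, then $\mathcal A^*=\mathcal A$ and there is nothing to prove. We therefore assume that it is not, and define the gap

$$\Delta=\max_{a\in\mathcal A}\phi(a)-\max_{a\notin\mathcal A^*}\phi(a)>0 .$$

### B. Binary Log-Linear Learning

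An agent $i$ playing $a_i$ can try only the actions in a nonempty constrained set $\mathcal A_i^{\rm cons}(a_i)\subseteq\mathcal A_i$. Let $M$ be the largest size of these sets. For a temperature $\tau>0$, put $\epsilon=e^{-1/\tau}\in(0,1)$.

One round of BLLL from the profile $a$ runs as follows. A uniformly chosen agent $i$ draws $b_i$ uniformly from $\mathcal A_i^{\rm cons}(a_i)$. The profile changes to $b=(b_i,a_{-i})$ with probability $1/(1+\epsilon^{U_i(b)-U_i(a)})$, and otherwise stays at $a$. When $b_i\in\mathcal A_i^{\rm cons}(a_i)$ and $b_i\neq a_i$, we call $a\to b$ a *move* of agent $i$.

**Definition 2 (Reachability and Reversibility [3]).** The constrained sets are *reachable* if each agent can get from any of its actions to any other through a sequence of constrained choices. They are *reversible* if $b_i\in\mathcal A_i^{\rm cons}(a_i)$ implies $a_i\in\mathcal A_i^{\rm cons}(b_i)$.

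We assume both properties throughout. Thus any two profiles are joined by a path of moves, and the reverse of a move is a move.

### C. Stochastic Communication Links

At the profile $a$, the link between agents $i$ and $j\ne i$ works with probability $p_{{\rm c},i,j}(a)$, independently across links and rounds. The set $J\ni i$ of agents heard by agent $i$ therefore has the distribution

$$q_i(J,a)=\prod_{j\in J\setminus\{i\}}p_{{\rm c},i,j}(a)\prod_{j\notin J}\bigl(1-p_{{\rm c},i,j}(a)\bigr).$$

On hearing $J$, the agent uses a function $U_i(\cdot\,|J):\mathcal A\to\mathbb R$ in place of its utility. These functions are fixed but arbitrary, except that $U_i(\cdot\,|\mathcal I)=U_i$. The profiles then form a Markov chain, in which a move $a\to b$ of agent $i$ has probability

$$P(a,b)=\frac{1}{n\,|\mathcal A_i^{\rm cons}(a_i)|}\sum_{J\ni i}\frac{q_i(J,a)}{1+\epsilon^{U_i(b|J)-U_i(a|J)}}. \tag{1}$$

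All other off-diagonal entries of $P$ are zero. For such a move, we abbreviate the perceived loss and the true loss (called resistances in [4]) by

$$R_J(a\to b)=\max\{U_i(a|J)-U_i(b|J),0\},$$

$$R(a\to b)=R_{\mathcal I}(a\to b)=\max\{\phi(a)-\phi(b),0\}.$$

The hypothesis on the links involves constants $m_{i,j}(a)>0$ such that

$$\sum_{j\notin J}m_{i,j}(a)+R_J(a\to b)\ \ge\ R(a\to b) \tag{2}$$

for every agent $i$, every move $a\to b$ of that agent, and every $J\ni i$. This is the condition in [4, Lemma 1], and it holds whenever the constants are large enough. The links are required to satisfy

$$p_{{\rm c},i,j}(a)\ \ge\ \frac{1}{1+\epsilon^{m_{i,j}(a)}}\qquad\text{for all } a \text{ and all } j\neq i. \tag{3}$$

In [4], (3) is assumed with equality. We also allow better links, including perfect ones.

## III. Concentration on the Potential Maximizers under Stochastic Links

In this section, we prove the main results and then test the temperature threshold on an example.

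### A. BLLL with Stochastic Communication Links

Put $K=4^nM$. We first compare each move with its reverse.

**Lemma 1.** *If (2) and (3) hold, then every move $a\to b$ has $P(a,b)>0$ and*

$$\frac{P(b,a)}{P(a,b)}\le K\,\epsilon^{\phi(b)-\phi(a)}.$$

*Proof.* The denominator of the $J$th summand in (1) lies between $\epsilon^{-R_J(a\to b)}$ and $2\epsilon^{-R_J(a\to b)}$. By (3), each link works with probability at least $1/2$ and fails with probability at most $\epsilon^{m_{i,j}(a)}$. Hence, by (2), every summand is at most

$$\epsilon^{\sum_{j\notin J}m_{i,j}(a)+R_J(a\to b)}\le\epsilon^{R(a\to b)},$$

while the summand with $J=\mathcal I$ is at least $2^{-n}\epsilon^{R(a\to b)}$. There are fewer than $2^n$ summands, so

$$\frac{\epsilon^{R(a\to b)}}{2^nM}\le nP(a,b)\le 2^n\epsilon^{R(a\to b)}.$$

Apply the upper bound to $b\to a$ and the lower bound to $a\to b$, and use $R(b\to a)-R(a\to b)=\phi(b)-\phi(a)$. ∎

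Since all moves have positive probability, the chain is irreducible. Let $\mu$ be its stationary distribution. We call a move $x\to y$ *upstream* if

$$\mu(x)P(x,y)\le\mu(y)P(y,x).$$

**Lemma 2.** *Any profile can be reached from any other by upstream moves.*

*Proof.* Fix a profile $a$, and let $S$ consist of $a$ and all profiles reachable from it by upstream moves. Stationarity says that $\sum_y[\mu(x)P(x,y)-\mu(y)P(y,x)]=0$ for each $x$. Sum this over $x\in S$. The terms with $y\in S$ cancel, leaving

$$\sum_{x\in S,\ y\notin S}\bigl[\mu(x)P(x,y)-\mu(y)P(y,x)\bigr]=0. \tag{4}$$

If $x\to y$ is not a move, then neither is $y\to x$, and the term is zero. If it is a move, then it is not upstream, because $y\notin S$, and the term is positive. Hence no move leaves $S$, and reachability gives $S=\mathcal A$. ∎

The following theorem contains Theorem 3 of [4].

**Theorem 1.** *Consider BLLL with independent stochastic links in a finite potential game with nonconstant potential and reachable, reversible constrained action sets. At any temperature $\tau>0$ at which (2) and (3) hold,*

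$$\mu(a)\le K^{N-1}\,\epsilon^{\phi(z)-\phi(a)}\,\mu(z)\qquad\text{for all } a,z\in\mathcal A. \tag{5}$$

*In particular, for any $p_{\rm tar}\in(0,1)$, we have $\mu(\mathcal A^*)\ge p_{\rm tar}$ if, in addition,*

$$\tau\le\tau_{\rm th}:=\frac{\Delta}{\ln\bigl(NK^{N-1}/(1-p_{\rm tar})\bigr)}. \tag{6}$$

*Proof.* By Lemma 1, each upstream move $x\to y$ satisfies

$$\mu(x)\le\frac{P(y,x)}{P(x,y)}\,\mu(y)\le K\,\epsilon^{\phi(y)-\phi(x)}\,\mu(y).$$

Lemma 2 gives an upstream path from $a$ to $z$, and a shortest one has at most $N-1$ moves. Chaining the inequalities along it gives (5). Now take $z\in\mathcal A^*$ and sum (5) over $a\notin\mathcal A^*$. This yields

$$1-\mu(\mathcal A^*)\le NK^{N-1}e^{-\Delta/\tau},$$

which is at most $1-p_{\rm tar}$ under (6). ∎

**Remark 1.** For $z\in\mathcal A^*$, summing (5) over all $a$ gives $\mu(z)\ge 1/(NK^{N-1})$. So, as $\tau\to0$ under (2) and (3), the probability of each maximizer stays bounded away from zero, while that of every other profile tends to zero. The stochastically stable profiles are thus exactly the potential maximizers. Taking all links to be perfect recovers the corresponding theorem of [3].

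We next consider links that share one probability of connectivity. The following theorem contains Theorem 4 of [4].

**Theorem 2.** *Consider a game and constrained action sets as in Theorem 1, with independent links and $p_{{\rm c},i,j}(a)=p_{\rm c}$ for all $a$ and all $j\ne i$. Let $m>0$ be such that (2) holds with $m_{i,j}(a)\equiv m$. Given $p_{\rm tar}\in(0,1)$, put*

$$p_{\rm c,th}=\frac{1}{1+e^{-m/\tau_{\rm th}}}<1 .$$

*If $p_{\rm c,th}\le p_{\rm c}<1$, then $\tau_{\rm c}:=m/\ln\frac{p_{\rm c}}{1-p_{\rm c}}$ lies in $(0,\tau_{\rm th}]$, and $\mu(\mathcal A^*)\ge p_{\rm tar}$ for every $\tau\in[\tau_{\rm c},\tau_{\rm th}]$. In particular, this holds at $\tau=\tau_{\rm c}$, the temperature used in [4].*

*Proof.* Since $p_{\rm c}>1/2$, we have $\tau_{\rm c}>0$, and (3) is equivalent to $\tau\ge\tau_{\rm c}$. The assumption $p_{\rm c}\ge p_{\rm c,th}$ says that (3) holds at $\tau_{\rm th}$, so $\tau_{\rm c}\le\tau_{\rm th}$. Theorem 1 applies at every temperature between the two. ∎

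### B. An Illustrative Example

For fixed $n$, $M$, $\Delta$ and $p_{\rm tar}$, the threshold (6) is of order $1/N$. This example, which is not needed for the proofs above, shows that this order cannot be improved in general.

Take two agents and an integer $L\ge1$. Agent 2 has a single action. Agent 1 has the actions $0,1,\dots,2L+1$, so $N=2L+2$. Its constrained set at $k$ is $\{\max(k-1,0),\,\min(k+1,2L+1)\}$. Both utilities equal the potential

$$\phi(k)=\begin{cases}2,&k=0,\\ 1,&k\text{ odd},\\ 0,&k>0\text{ even}.\end{cases}$$

When the link fails, agent 1 uses $U_1(k|\{1\})=k$. Let $m=1$ and $p_{\rm c}=1/(1+\epsilon)$. Every move changes $\phi$ by one, so (2) and (3) hold. By (1), the values of $4(1+\epsilon)^2P$ are as follows.

| | $k\to k+1$ | $k+1\to k$ |
|---|---|---|
| $\phi(k+1)<\phi(k)$ | $2\epsilon$ | $1+\epsilon^2$ |
| $\phi(k+1)>\phi(k)$ | $1+\epsilon$ | $\epsilon+\epsilon^2$ |

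The identity (4) holds for every set $S$. With $S=\{0,\dots,k\}$, it shows that $\mu(k+1)/\mu(k)$ equals $2\epsilon/(1+\epsilon^2)$ in the first row and $1/\epsilon$ in the second. The first case occurs $L+1$ times and the second $L$ times, so

$$\frac{\mu(2L+1)}{\mu(0)}=\epsilon\left(\frac{2}{1+\epsilon^2}\right)^{L+1}.$$

At $\tau=1/(L\ln2)$, we have $\epsilon=2^{-L}$, and this ratio is

$$2(1+4^{-L})^{-(L+1)}\ge 2e^{-(L+1)4^{-L}}\ge2e^{-1/2}>1 .$$

The unique maximizer $0$ then has probability less than $1/2$. Hence any valid threshold for $p_{\rm tar}=1/2$ is below $2/((N-2)\ln 2)$. Here $\Delta=1$ and $K=32$, so (6) gives $1/(\ln(2N)+(N-1)\ln32)$, which has the same order.

With perfect links, the same game has $\mu(k)\propto\epsilon^{-\phi(k)}$, and $\tau\le1/\ln(2N)$ suffices. Link failures permitted by (2) and (3) can therefore force a much lower temperature, even though they do not change the stochastically stable profiles.

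## IV. Conclusions

In this paper, we reproved the guarantees of [4] for BLLL over stochastic links. The link condition of [4] bounds the ratio between the probabilities of a move and its reverse. Conservation of probability supplies a path along which these ratios bound the stationary distribution. The argument gives explicit thresholds on the temperature and the connectivity, and our example shows that the temperature threshold has the right worst-case order in the number of action profiles.
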